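\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Exact anticoncentration of three summands in $\Z_k$]{Exact Anticoncentration of Three Summands in $\Z_k$ and the Structure of Concentrated Triples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every modulus $k$ and all integers $1\le a,b,c\le k$, we determine the largest value of $\mathbb{P}[Y_1+Y_2+Y_3=x]$ over independent, not necessarily identically distributed, random variables in $\Z_k$ whose distributions are bounded by $1/a$, $1/b$ and $1/c$. It equals
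\[
\frac{Q+D_k(a,b,c)}{4abc},\qquad Q=2ab+2bc+2ca-a^2-b^2-c^2,
\]
where $D_k$ is given explicitly in terms of the divisors of $k$. The same value is an upper bound in every abelian group of order $k$.

The proof rests on a structure theorem for finite abelian groups. If $x+y+z=0$ has more than $Q/4$ solutions in three sets of sizes $a,b,c$, then there is a subgroup $H$ such that fewer than $|H|$ changes turn the sets into an $H$-periodic triple from an explicit recursive list. This extends Kemperman's structure theorem from sumsets to numbers of representations.
\end{abstract}
\maketitle

\section{Introduction}

Since the work of Littlewood and Offord \cite{LO} and of Erd\H{o}s \cite{E}, a basic question in anticoncentration has been how large a point probability of a sum of independent variables can be. For variables uniform on sets of integers of given size, Leader and Radcliffe \cite{LR} showed that intervals are the worst case. The same is true in $\Z_p$, by Pollard's theorem \cite{P} and the work of Lev \cite{L}.

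Our starting point is a paper of Costa \cite{C}, who considers a small number of summands in $\Z_k$ with pointwise bounded distributions. The first nontrivial case is $Y=Y_1+Y_2+Y_3$. For variables uniform on $n$ integers, Costa obtains
\[
\max_x\mathbb{P}[Y=x]\le \frac{3n^2+1}{4n^3}.
\]
His bounds over the integers transfer to $\Z_k$ when all prime factors of $k$ exceed $n^n$. For a general modulus, intervals are no longer extremal. For instance, with three intervals of size $8$ in $\Z_{21}$ an element has at most $48$ representations, while other sets of size $8$ give $51$.

Several estimates are available in general abelian groups. Green and Ruzsa \cite{GR} and Hamidoune and Serra \cite{HS} proved versions of Pollard's inequality with an error depending on the order of a subgroup. Grynkiewicz \cite{G} and Grynkiewicz and Wang \cite{GW} described the pairs for which Pollard's inequality at level $t$ fails by a margin of about $t^2$ and $t^2/3$, respectively. Samotij and Sudakov \cite{SS} found the minimum number of Schur triples for some families of groups. Bounds for many summands, with constants that are not sharp, have been developed for the sequenceability problem (see \cite{PS,NTV}). To our knowledge, the literature contains neither the exact maximum for three summands in $\Z_k$ nor a classification of the sets that do better than intervals.

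Here we solve both problems. When the three distributions are bounded by $1/n$, with $1\le n\le k$ an integer, the largest possible point probability in $\Z_k$ is
\[
\frac{3n^2+D}{4n^3}.
\]
To compute $D$, one considers the divisors $h$ of $k$ for which $n$ is at distance $u<h/3$ from an odd multiple of $h$. Each contributes either $(h-3u)^2$ or $(h-u)(h-5u)$, according to an explicit condition on chains of divisors, and $D$ is the largest of these contributions and $0$ (Corollary \ref{equal}). Theorem \ref{main} treats three arbitrary integers $a,b,c$ in place of $n$.

This formula comes from a structure theorem, valid in every finite abelian group (Theorems \ref{approx} and \ref{structure}). A triple with more than $Q/4$ solutions is close to a periodic triple. In the quotient, the latter is built from three intervals, or from a triple containing a singleton, by the two extensions that occur in Kemperman's theorem \cite{Ke}. Compared with that theorem, which concerns equations with no solution, there are two new features. Two of the sets may be complemented between consecutive extensions, and the three intervals may have many solutions.

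Section~2 fixes the notation and recalls the theorems of Kneser and Kemperman, which are the only results we quote. Section~3 proves the approximation by periodic triples, Section~4 classifies these triples, and Section~5 derives the exact bound.

Our main tool is Dyson's transform, used as in \cite{P}. The passage to a single coset in Proposition \ref{local} is modelled on DeVos's proof \cite{D} of Kneser's theorem, and the terms \emph{beat} and \emph{chord} come from \cite{BDM}. The quantity $\sqrt\Delta$ below was suggested by Han's syzygy gap (see \cite{M}) and by an inequality of Abe for line arrangements \cite{A}.

\section{Known results and critical triples}

Throughout, $G$ is a finite abelian group, $X^c=G\setminus X$, and $h$ denotes the order of a subgroup $H$. A set is \emph{$H$-periodic} if it is a union of cosets of $H$, and \emph{aperiodic} if its stabilizer is trivial. An \emph{arc} is the image in $\Z_g$ of an interval of integers. We set
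\[
r_{X,Y}(z)=|\{(x,y)\in X\times Y:\ x+y+z=0\}|,\qquad N(X,Y,Z)=\sum_{z\in Z}r_{X,Y}(z).
\]
For a triple $T=(A,B,C)$ of subsets of $G$, we define
\begin{gather*}
\tau(T)=|A|+|B|+|C|-|G|,\qquad \Delta(T)=\tau(T)^2-4N(T),\\
\sigma_1=\tau-2r_{B,C},\qquad \sigma_2=\tau-2r_{A,C},\qquad \sigma_3=\tau-2r_{A,B}.
\end{gather*}
Let $\mathbf{s}(T)=(|A^c|,|B^c|,|C^c|)$ and $Q(a,b,c)=2ab+2bc+2ca-a^2-b^2-c^2$. By inclusion--exclusion,
\begin{equation}\label{maxform}
4N(A^c,B^c,C^c)=Q(\mathbf{s}(T))+\Delta(T).
\end{equation}
So our problem is to maximize $\Delta(T)$ for given $\mathbf{s}(T)$.

We regard $A,B,C$ as lying in three disjoint copies of $G$, whose elements are called \emph{points}. Then $\sigma_1,\sigma_2,\sigma_3$ form one function $\sigma=\sigma^T$ on the points. The \emph{sign} $\eps=\eps^T$ of a point is $+1$ if it belongs to the set of its copy, and $-1$ otherwise. To \emph{flip} a point is to change its sign, and $\dist(T,T')$ is the number of flips leading from $T$ to $T'$. Flipping a point $\pi$ changes every value of $\sigma$ by $\pm1$ and replaces $\Delta$ with
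\begin{equation}\label{flip}
\Delta-2\eps(\pi)\sigma(\pi)+1.
\end{equation}

The four \emph{forms} of $T$ are $T$, $(A,B^c,C^c)$, $(A^c,B,C^c)$ and $(A^c,B^c,C)$. Their values of $\tau$ are $\tau$, $2|A|-\tau$, $2|B|-\tau$ and $2|C|-\tau$. Two triples are \emph{equivalent} if they are related by changing the form, permuting the sets, and translating the sets by three elements with sum zero. These operations preserve $\Delta$ and $\eps\sigma$; for a change of form this follows from $r_{X,Y^c}=|X|-r_{X,Y}$.

\begin{defn}
A triple is \emph{critical} if $\Delta=1$ and $\eps\sigma\geq1$ at every point. It is \emph{$H$-critical} if it is the preimage of a critical triple of $G/H$. In that case $\Delta=h^2$ and $\eps\sigma$ is a positive odd multiple of $h$, and we call a point \emph{tight} if $\eps\sigma=h$.
\end{defn}

The sets of a critical triple are $\{\sigma_i>0\}$. If one of them is $K$-periodic then all are, and $|K|^2$ divides $\Delta=1$. Hence each set of an $H$-critical triple has stabilizer exactly $H$. In particular, a critical triple in $G\neq0$ consists of nonempty proper subsets, and each of its forms has odd $\tau\ge1$ and $N=(\tau^2-1)/4$. Also, for an $H$-critical triple $P$ and any triple $T$,
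\begin{equation}\label{signs}
\eps^P\sigma^T\geq h-\dist(T,P)\quad\text{at every point.}
\end{equation}

A \emph{line} consists of three points with sum zero, one from each copy. It is \emph{positive} or \emph{negative} according to the product of their signs. Two points \emph{clash} if they lie on a positive line, or lie in the same copy and have opposite signs. In an $H$-critical triple, tightness and clashing depend only on the cosets of $H$. A \emph{hinge} of a critical triple is a negative line of tight points.

\begin{lem}\label{costlem}
Let $P$ be $H$-critical, and let $P^F$ be obtained by flipping a set $F$ of $d$ points. Suppose that $F$ contains $e$ clashing pairs, $n_+$ positive lines and $n_-$ negative lines of $P$. Then
\[
\Delta(P^F)=(h-d)^2-4\cost(F),\qquad \cost(F):=\frac12\sum_{\pi\in F}(|\sigma^P(\pi)|-h)+e-n_++n_-.
\]
\end{lem}
\begin{proof}
Flipping $\pi$ adds $-\eps(\pi)$ to $\tau$ and to the indicator function at $\pi$. Expanding $\tau^2-4N$ gives
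\[
\Delta(P^F)=h^2-2\sum_{\pi\in F}|\sigma^P(\pi)|+d+2\sum_{\{\pi,\pi'\}\subseteq F}\chi(\pi,\pi')+4(n_+-n_-).
\]
Here $\chi$ is the product of the two signs for points of the same copy, and minus the sign of the line through the points otherwise. Thus $\chi=-1$ exactly on clashing pairs, and $\sum\chi=\binom d2-2e$.
\end{proof}

Since $e\ge3n_+$, the cost is nonnegative. We call $F$ \emph{flat} if its cost is zero, that is, if its points are tight and it contains no clashing pair and no line.

\subsection{Beats and chords}
We say that $T$ is \emph{framed} over a subgroup $L$ if $A\setminus L$, $B\setminus L$, $C\setminus L$ are $L$-periodic of total size $|G|-|L|$, and every solution of $x+y+z=0$ in $(A\cup L)\times(B\cup L)\times(C\cup L)$ lies in $L^3$. The \emph{core} is then the triple $(A\cap L,B\cap L,C\cap L)$ of the group $L$. It has the same $\tau$, $N$ and $\Delta$ as $T$, and the same $\sigma$ on $L$. There are two basic examples.
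\begin{itemize}
\item $T$ is a \emph{beat} over $L$ if $C\subseteq L$, $A\setminus L$ is $L$-periodic and $B\setminus L=-(A^c\setminus L)$. In this case $(A^c,B^c,C)$ is a beat as well.
\item $T$ is a \emph{chord} over $L$ if $G/L\cong\Z_t$ and $A\setminus L$, $B\setminus L$, $C\setminus L$ are the preimages of $[1,\alpha]$, $[1,\beta]$, $[1,\gamma]$, where $\alpha,\beta,\gamma\geq1$ and $\alpha+\beta+\gamma=t-1$.
\end{itemize}

\begin{defn}\label{standard}
A triple is \emph{standard} if it is equivalent to one of the following:
\begin{itemize}
\item[(I)] the arcs $[1-\rho,a-\rho]$, $[0,b-1]$, $[0,c-1]$ in $G\cong\Z_g$, where $a+b+c=g+2\rho+1$ and $0\le\rho<\min(a,b,c)$;
\item[(II)] $(A,-A^c,\{0\})$, where $A$ is aperiodic;
\item[(III)] a beat or a chord over a subgroup $0\neq L\neq G$, with critical core.
\end{itemize}
\end{defn}

\begin{lem}\label{easy}
Every standard triple is critical.
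\end{lem}
\begin{proof}
In type (I) we have $\tau=2\rho+1$. The integer sums lie in $[1-\rho,g+\rho-1]$, and each of $0$ and $g$ occurs $\binom{\rho+1}{2}$ times, so $\Delta=1$. The function $r_{B,C}$ is symmetric about the midpoint of $A$ and does not decrease with the distance from it. Since $r_{B,C}(1-\rho)=\rho$ and $r_{B,C}(-\rho)=\rho+1$, we get $A=\{\sigma_1>0\}$. The other two sets are treated in the same way.

In type (II) we have $\tau=1$ and $N=0$, and every point of sign $-1$ has $r\geq1$. In the third copy this holds because $A$ is aperiodic.

In type (III) only the points outside $L$ need checking. Those of sign $+1$ have $\sigma=\tau\geq1$. Each point of sign $-1$ forms a solution with two of the sets $A\cup L$, $B\cup L$, $C\cup L$. This is clear except in the third copy of a beat, where it follows from $|A\cup L|>|A\setminus L|$. Hence $r$ is at least the size of the smallest set of the core. Since every form of the core has $\tau\geq1$, this gives $\sigma\le-1$.
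\end{proof}

Conversely, a critical triple of three arcs in $\Z_g\neq0$ is a translate of a triple of type (I), because $A$ is determined by $B$, $C$ and $\tau$.

\begin{thm}[Kneser, \cite{Kn}]\label{kneser}
If $X,Y\subseteq G$ are nonempty and $K$ is the stabilizer of $X+Y$, then $|X+Y|\geq|X|+|Y|-|K|$.
\end{thm}

\begin{thm}[Kemperman, \cite{Ke}]\label{kemperman}
Let $T$ be a critical triple in $G\ne0$ with $N(T)=0$. After permuting and translating the sets, $T$ is of type {\rm(I)}, {\rm(II)} or {\rm(III)}.
\end{thm}

This is the aperiodic case of Kemperman's theorem as formulated by Boothby, DeVos and Montejano \cite{BDM}. In their language $T$ is a maximal nontrivial critical trio, and the outcomes are a pure chord, a pure beat, and an impure beat or chord.

\section{Approximation by critical triples}

The goal of this section is to show that every triple with $\Delta(T)>0$ has the following property:
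\begin{equation}\label{star}
\dist(T,P)\le h-\sqrt{\Delta(T)}\quad\text{for some subgroup $H$ and some $H$-critical $P$.}
\end{equation}
Let $m(T)$ be the least size of the three sets and their complements. We first study the triples in $G\neq0$ such that
\begin{equation}\label{peak}
\Delta(T)=\delta^2\text{ with }\delta>0,\qquad \eps\sigma>-\delta\text{ at every point},\qquad A,B,C\text{ are aperiodic}.
\end{equation}

\begin{lem}\label{prepare}
Let $T$ satisfy \eqref{peak}. If $m(T)=1$, then $T$ is equivalent to a triple of type {\rm(II)}. Otherwise it is equivalent to a triple with
\begin{equation}\label{prepared}
0<|A\cap B|<|B|=m(T),\qquad \tau\le2|A\cap B|.
\end{equation}
\end{lem}
\begin{proof}
If $m(T)=1$, we may assume $C=\{0\}$. Put $N'=|A^c\cap(-B^c)|$ and $j=\tau-1=N-N'$. Then $\Delta=j^2+1-2(N+N')\le(|j|-1)^2$, and $\sigma_1$ only takes the values $j\pm1$. If $j\neq0$, then \eqref{peak} forces $A\in\{\emptyset,G\}$, which is impossible. So $j=0$ and $N=N'=0$.

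Otherwise we may assume $|B|=m(T)\geq2$. Since $A$ is aperiodic, some translate of $B$ meets both $A$ and $A^c$, which gives the first condition. Passing to $(A^c,B,C^c)$ changes the sign of $\tau-2|A\cap B|$, which gives the second.
\end{proof}

We write $U=A\cup B$, $I=A\cap B$, $A'=A\setminus B$ and $B'=B\setminus A$, and regard $A'$ and $B'$ as two \emph{colours}. A coset is \emph{mixed} if it contains both colours. Dyson's identity reads
\begin{equation}\label{dyson}
r_{A,B}=r_{U,I}+r_{A',B'}.
\end{equation}

\begin{prop}\label{local}
Let $T$ satisfy \eqref{peak} and \eqref{prepared}. Assume that \eqref{star} holds for every triple $T'$ of $G$ with $\Delta(T')\geq\Delta(T)$ and $m(T')<m(T)$. Then $\delta=1$. Moreover, there are a subgroup $H\neq G$ and an $H$-critical triple $P=(U_0,I_0,C_0)$ with $U_0\supseteq U$, $I_0\subseteq I$ and $C_0\supseteq C$, such that the following hold for $W=U_0\setminus I_0$ and $R=(C_0\setminus C)+H$.
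\begin{itemize}
\item[(a)] Every coset of $H$ in $W$ contains a coloured element.
\item[(b)] If $x,y\in W$ and $-x-y\in C\setminus R$, then $x$ and $y$ are coloured and have the same colour.
\item[(c)] If $H=0$, then $P=(U,I,C)$. If $H\neq0$, then $R$ is a single coset, and there are mixed cosets $S,S'$ such that $(S,S',R)$ is a hinge of the image of $P$ in $G/H$.
\end{itemize}
\end{prop}
\begin{proof}
STEP 1: the transform. The triple $T_1=(U,I,C)$ has $m(T_1)<m(T)$ and, by \eqref{dyson},
\begin{equation}\label{gain}
\Delta(T_1)=\delta^2+4N(A',B',C).
\end{equation}
So there is an $H$-critical $P=(U_0,I_0,C_0)$ with $d:=\dist(T_1,P)\le h-\sqrt{\Delta(T_1)}\le h-\delta$. By \eqref{signs}, $\eps^P\sigma^{T_1}\geq\delta$. We also have
\[
\sigma_1^{T_1}\geq\max(\sigma_1^T,\sigma_2^T),\qquad \sigma_2^{T_1}\le\min(\sigma_1^T,\sigma_2^T),\qquad \sigma_3^{T_1}\geq\sigma_3^T.
\]
Together with \eqref{peak}, this gives the three inclusions.

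If $I_0$ were empty, then $H=G$ and $P=(G,\emptyset,G)$, so $d=|G|-\tau+2|I|\geq h$, a contradiction. Hence $h\le|I|<m(T)$ and $H\ne G$.

Put $O=U_0\setminus U$, $V=I\setminus I_0$ and $Z=C_0\setminus C$. Then $d=|O|+|V|+|Z|<h$, and $W$ is the disjoint union of $A',B',O,V$. This proves (a). If $H=0$, then $d=0$ and $\delta^2=\Delta(T_1)=1$, and \eqref{gain} gives (b). From now on $H\neq0$, so $Z\neq\emptyset$ because $C$ is aperiodic.

STEP 2: mixed cosets. We claim that on a mixed coset $S$
\begin{equation}\label{mixed}
\sigma_1^P=-\sigma_2^P=r_{W,C_0}.
\end{equation}
Let $T^+=(U,I,C_0)$. The functions $r_{X,C_0}$ are constant on $S$, so for $y,y'\in S$
\[
\sigma_1^T(y)+\sigma_2^T(y')=(\sigma_1^{T^+}+\sigma_2^{T^+})(y)-2|Z|+2r_{B,Z}(y)+2r_{A,Z}(y').
\]
This is within $2d\le2h-2\delta$ of $(\sigma_1^P+\sigma_2^P)(y)$. It exceeds $-2\delta$ for $(y,y')\in A'\times B'$, and is less than $2\delta$ for $(y,y')\in B'\times A'$. So $|\sigma_1^P+\sigma_2^P|<2h$ on $S$. Being a multiple of $2h$, this sum vanishes. Since $\sigma_1^P-\sigma_2^P=2r_{W,C_0}$, the claim follows.

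STEP 3: a local triple. For the moment, let $R$ denote any coset of $H$ that meets $Z$. Call two cosets $S$ and $-S-R$ \emph{partners}, and let $W_*$ be the union of the mixed cosets with mixed partner. A star on $A,B,U,A',B',O,V$ denotes intersection with $W_*$, and a star on $C,Z$ denotes intersection with $R$. We define
\[
T_*=(A_*,\ B\cup W_*^c,\ C_*),\qquad d_*=|O_*|+|V_*|+|Z_*|.
\]
Then $\tau_*:=\tau(T_*)=|C_*|+|V_*|-|O_*|$ and, on $R$,
\begin{equation}\label{sigmastar}
\sigma_3^{T_*}=\tau_*-2r_{U_*,V_*}-2r_{A'_*,B'_*}.
\end{equation}
From $N(U_*,V_*,C_*)=|V_*||C_*|-N(O_*,V_*,C_*)$ we obtain
\begin{equation}\label{deltastar}
\Delta(T_*)=(h-d_*)^2-4E_0-4N(A'_*,B'_*,C_*),\qquad E_0:=|O_*||V_*|-N(O_*,V_*,C_*)\geq0.
\end{equation}

Let $\kappa\geq0$ be the value of $\sigma_3^P-h$ on $R$. We claim that the flips $O,V,Z$ leading from $P$ to $T_1$ cost at least $E_0+\kappa|Z_*|/2$. They contain no positive line, and the points of $Z_*$ contribute $\kappa|Z_*|/2$. Consider a pair $(x,y)\in O_*\times V_*$ counted by $E_0$, and put $z=-x-y$. If $z\notin C_0$, the pair clashes. If $z\in Z$, we have a negative line of flips. Otherwise $z\in C\setminus R$, so $r_{W,C_0}(y)\geq2h$. Then $y$ is not tight by \eqref{mixed}, and it contributes at least $h>|O_*|$, which pays for all such pairs containing $y$. This proves the claim.

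In each pair of partners in $W$ that are not both mixed, choose a coset that is not mixed, and \emph{mark} the elements of the opposite colour in its partner. Let $\mu$ be the number of marked elements. Every solution in $A'\times B'\times R$ whose first two entries lie outside $W_*$ has exactly one of them marked. Moreover, each marked element occurs in at least $h-d$ such solutions with third entry in $C_*$. Hence
\begin{gather}
0\le r_{A',B'}-r_{A'_*,B'_*}\le\mu\quad\text{on }R,\label{marked}\\
N(A',B',C_*)\geq N(A'_*,B'_*,C_*)+\mu(h-d).\notag
\end{gather}
Put $E_1=2\kappa|Z_*|+4N(A',B',C\setminus R)$. By \eqref{gain} and Lemma \ref{costlem},
\[
\delta^2+E_1+4E_0+4N(A'_*,B'_*,C_*)\le(h-d)(h-d-4\mu)\le(h-d-2\mu)^2.
\]
In particular $h-d-2\mu\geq\delta$. Setting $\eta=d-d_*+2\mu$ and comparing with \eqref{deltastar}, we get
\begin{equation}\label{key}
\delta_*^2:=\Delta(T_*)\geq(\delta+\eta)^2+E_1.
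\end{equation}

On $R$, flipping $O_*,V_*,Z_*$ turns $\sigma_3^P$ into $\kappa+\tau_*-2r_{U_*,V_*}$. There remain $d-d_*$ flips to reach $T_1$. So \eqref{dyson}, \eqref{sigmastar} and \eqref{marked} give
\begin{equation}\label{compare}
|\sigma_3^T-\sigma_3^{T_*}-\kappa|\le\eta\quad\text{on }R.
\end{equation}

STEP 4: conclusion. Since $m(T_*)<h<m(T)$, property \eqref{star} holds for $T_*$ with some $K$-critical triple. Let $C^\circ$ be its third set. Then $\sigma_3^{T_*}\geq\delta_*$ on $C^\circ$, and $\sigma_3^{T_*}\le-\delta_*$ elsewhere. By \eqref{peak}, \eqref{key} and \eqref{compare}, we have $C^\circ\cap R\subseteq C_*$. This intersection is nonempty, because $0<\tau_*<2|C_*|$ and
\[
2\sum_{z\in C_*}\sigma_3^{T_*}(z)=\delta_*^2+\tau_*(2|C_*|-\tau_*)>0.
\]
Let $K'=K\cap H$. A coset of $K$ in $C^\circ$ that meets $R$ has $|K|-|K'|$ elements outside $R$, while $|C^\circ\triangle C_*|\le|K|-\delta_*$. Also, $R\setminus C^\circ$ contains a coset of $K'$. Therefore
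\begin{equation}\label{sandwich}
\delta_*+|C_*\setminus C^\circ|\le|K'|\le|Z_*|+|C_*\setminus C^\circ|.
\end{equation}
It follows that $|Z_*|\geq\delta_*>\eta\geq|Z\setminus Z_*|$. As this holds for every choice of $R$, the set $Z$ lies in a single coset.

If $\kappa\neq0$, then $\kappa\geq2h$ and $\delta_*^2>E_1\geq4h|Z_*|>|Z_*|^2$, a contradiction. So $\kappa=0$, and \eqref{compare} now gives $C_*\subseteq C^\circ$. Thus $C$ is $K'$-periodic, so $K'=0$, and $\delta_*\le1$ by \eqref{sandwich}. By \eqref{key}, we conclude that $\delta=1$ and $\eta=E_1=0$.

In particular $O\cup V\subseteq W_*$ and $N(A',B',C\setminus R)=0$. By (a), no solution in $W\times W\times(C\setminus R)$ involves a mixed coset, and (b) follows. Finally, $W_*\neq\emptyset$ because $\sigma_3^{T_*}$ is not constant on $R$. On $W_*$ we have $r_{W,C_0}=h$. By \eqref{mixed} and $\kappa=0$, any partners $S,S'\subseteq W_*$ give a hinge $(S,S',R)$ with signs $(+,-,+)$.
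\end{proof}

\begin{thm}\label{approx}
Let $T$ be a triple in a finite abelian group with $\Delta(T)>0$. Then there are a subgroup $H$ and an $H$-critical triple $P$ such that $\dist(T,P)\le|H|-\sqrt{\Delta(T)}$.
\end{thm}
\begin{proof}
Take a counterexample with $|G|$ minimal, then $\Delta(T)=\delta^2$ maximal, and then $m(T)$ minimal. If $\eps\sigma\le-\delta$ at some point, then flipping it raises $\sqrt\Delta$ by at least $1$, by \eqref{flip}. Property \eqref{star} for the new triple would imply it for $T$. So $\eps\sigma>-\delta$ everywhere. If $\delta=1$, then $\sigma$ is odd and $T$ is critical. Hence $\delta>1$, and in particular $G\neq0$.

Suppose that one of the sets, say $C$, is $K$-periodic with $K\neq0$. Fix $x\in G$ and let $r=r_{B,C}(x)$, so that
\[
\sigma_1(x)^2-\Delta=4\bigl(N-r(\tau-r)\bigr).
\]
For each coset $S$ of $K$, replace $A\cap S$ with $S$ with probability $|A\cap S|/|K|$, and with $\emptyset$ otherwise. Do the same for $B$, making all choices independently. The quantities $r=|B\cap(-x-C)|$ and $\tau-r$ depend on disjoint sets of choices, so the right-hand side is preserved in expectation. For every outcome it is nonnegative, by \eqref{signs} and the theorem in $G/K$. Thus $|\sigma_1|\geq\delta$, and $A=\{\sigma_1>0\}$ is $K$-periodic. The same holds for $B$. Then $T$ gives a counterexample in $G/K$, which is impossible.

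So $T$ satisfies \eqref{peak}. Lemma \ref{prepare} and Proposition \ref{local} give $\delta=1$, a contradiction.
\end{proof}

\section{The structure of critical triples}

We now show that every critical triple is standard. We begin with three special cases.

\begin{lem}\label{beat}
If $T$ is critical and $C$ lies in a coset of a proper subgroup, then $T$ is standard.
\end{lem}
\begin{proof}
By Lemma \ref{prepare} we may assume $c=|C|\geq2$, and after a translation $C\subseteq L:=\langle C-C\rangle$. For a coset $S$ of $L$ and $z\in L$, put
\[
\nu_S=|A\cap S|+|B\cap(-S)|-|L|,\qquad \partial_S(z)=|\{x\in S:\ 1_A(x)=1_B(-x-z)\}|\geq|\nu_S|.
\]
Then
\[
\tau=c+\sum_S\nu_S,\qquad\sigma_3(z)=c-\sum_S\partial_S(z),\qquad \Delta=c^2+\Bigl(\sum_S\nu_S\Bigr)^2-2\sum_S\sum_{z\in C}\partial_S(z).
\]
Call $S$ \emph{idle} if $\partial_S$ vanishes on $C$. Then $A\cap S$ is invariant under $C-C$, so $(A\cap S,B\cap(-S))$ is $(S,\emptyset)$ or $(\emptyset,-S)$. If at most one coset is not idle, then $T$ is a translate of a beat over $L$.

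Otherwise, split the cosets that are not idle into two nonempty classes. Let $\nu_i$ and $\partial_i>0$ be the sums of $\nu_S$ and of $\sum_{z\in C}\partial_S(z)$ over class $i$. Then $\partial_i\geq c|\nu_i|$, and $|\nu_1|+|\nu_2|\le c-1$ since $\sigma_3\ge1$ on $C$. Let $T_i=(A_i,B_i,C)$ be obtained by replacing $(A\cap S,B\cap(-S))$ with $(\emptyset,-S)$ for all $S$ in the other class. We have
\[
\Delta(T_1)=1+2\partial_2-2\nu_1\nu_2-\nu_2^2\geq(|\nu_2|+1)^2,
\]
and $\Delta(T_1)>1$ also when $\nu_2=0$. Let $P_1$ be the $H_1$-critical triple given by Theorem \ref{approx}. By \eqref{signs}, $|\sigma^{T_1}|>|\nu_2|$. On the replaced cosets $\sigma_1^{T_1}=\nu_1-c<0$, and elsewhere $\sigma_1^{T_1}=\sigma_1^T-\nu_2$ has the sign of $\sigma_1^T$. So $A_1$ is the first set of $P_1$, and it is $H_1$-periodic. Define $P_2$ and $H_2$ likewise. Both subgroups are nonzero, and $H_1\cap H_2=0$ because $A=A_1\cup A_2$ is aperiodic.

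The third sets $C_1,C_2$ of $P_1,P_2$ satisfy $|C_1\triangle C_2|<h_1+h_2-2$, where $h_i=|H_i|$. We contradict this by a count that goes back to Kneser. If a coset of $H_1+H_2$ contains $i$ cosets of $H_1$ from $C_1$ and $j$ cosets of $H_2$ from $C_2$, it contains $i(h_1-j)+j(h_2-i)$ elements of $C_1\triangle C_2$. This is at least $h_1$ if $0<i<h_2$, at least $h_2$ if $0<j<h_1$, and at least $h_1+h_2-2$ if both hold. Neither $C_1$ nor $C_2$ is $(H_1+H_2)$-periodic, so $|C_1\triangle C_2|\geq h_1+h_2-2$.
\end{proof}

\begin{lem}\label{weak}
Let $T$ be critical, and let $R'$ be a coset of a subgroup $0\neq L\neq G$. If $C_1=C\setminus R'$ is $L$-periodic and $N(A,B,C_1)=0$, then $T$ is standard.
\end{lem}
\begin{proof}
We may assume $R'=L$ and, by Lemma \ref{beat}, $C_1\neq\emptyset$. The stabilizer of $C_1$ is disjoint from $C_1$, so we may also assume that it equals $L$. The set $C\cap L$ is a nonempty proper subset of $L$.

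Every $z\notin C$ has $r_{A,B}(z)>0$, so $A+B+L=-C_1^c$. Theorem \ref{kneser} then gives $\hat\tau:=\tau(A+L,B+L,C_1)\le|L|$. Let $j\geq1$ be the number of cosets $S$ of $L$ such that $S$ meets $A$ and $-S$ meets $B$. For $z\in C\cap L$,
\[
\tau>r_{A,B}(z)\geq j|L|-|(A+L)\setminus A|-|(B+L)\setminus B|=j|L|-\hat\tau+\tau-|C\cap L|.
\]
Since $|L|$ divides $\hat\tau$, we get $j=1$ and $\hat\tau=|L|$. Translate so that the coset counted by $j$ is $L$. Each $x\in(A+L)\setminus L$ has $r_{B,C}(x)=0$ and thus lies in $A$. The same holds for $B$. Hence $T$ is framed over $L$.

To apply Theorem \ref{kemperman}, we change the core. Let $\bar G=G/L$. Choose a large prime $q$ and a triple of type (I) in $\Z_q$ with $\rho=0$ and $a,b,c>|\bar G|$. Let $\tilde T$ be the triple of $\bar G\times\Z_q$, framed over $\Z_q$, with this core and with the same full cosets as $T$. Then $N(\tilde T)=0$ and $\Delta(\tilde T)=1$. Every subgroup $M$ contains $\Z_q$ or lies in $\bar G$. If $0\neq M\le\bar G$, each set of $\tilde T$ meets more than $|\bar G|$ cosets of $M$ without containing them.

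By \eqref{signs}, the triple given by Theorem \ref{approx} agrees with $\tilde T$ on $\Z_q$, so its stabilizer lies in $\bar G$. By the last observation the stabilizer is trivial, so $\tilde T$ is critical. It contains no singleton. Its sets are not arcs, since an arc meets the cosets of a subgroup in numbers differing by at most one. By Theorem \ref{kemperman}, up to permutation and translation, $\tilde T$ is a beat or a chord over some $M$, and necessarily $M\supseteq\Z_q$. Each set meets $M$ without containing it, so no translation is needed. Thus, up to permutation, $T$ is a beat or a chord over the preimage of $M/\Z_q$ in $G$.
\end{proof}

\begin{lem}\label{arc}
Let $T$ be critical in $\Z_g$, with $\tau\geq3$ in every form. If $C$ is an arc, then $T$ is standard.
\end{lem}
\begin{proof}
Suppose that the first copy has three tight points of the same sign. Flipping them gives a triple with $\Delta=4$, which is within distance $h-2$ of an $H$-critical triple. If $H\neq G$, this is impossible, since an arc differs from a nonempty proper $H$-periodic set in at least $h-1$ elements. If $H=G$, then in some form the $H$-critical triple is $(\emptyset,\emptyset,\emptyset)$. In that form the flipped triple has $\tau\le-2$, so $T$ has $\tau\le1$, again a contradiction.

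Since $|\sigma_1(x+1)-\sigma_1(x)|\le2$, two neighbours of opposite signs are both tight. So $A$ and $A^c$ each have at most two elements adjacent to the other set. As $A$ is aperiodic, it is an arc. The same holds for $B$.
\end{proof}

Next we locate the hinges of standard triples.

\begin{lem}\label{hinge}
Let $T$ be a standard triple in $G\neq0$, with a hinge $(x,y,z)$. Then one of the following holds:
\begin{itemize}
\item[(a)] some form of $T$ has $N=0$, and in it two points of the hinge have sign $+1$;
\item[(b)] $T$ is equivalent to a triple of type {\rm(III)} in which the hinge lies in $L^3$.
\end{itemize}
\end{lem}
\begin{proof}
In every form, the hinge has zero or two points of sign $+1$. In type (II), both $(A,B,C)$ and $(A^c,B^c,C)$ have $N=0$, and $x$ has sign $+1$ in one of them. This gives (a).

In type (III), suppose that the hinge is not in $L^3$, so that at least two of its points are outside $L$. If one of these has sign $+1$, then $\tau=\sigma=1$ at that point, and (a) holds. For a beat this can be arranged by passing to $(A^c,B^c,C)$ if necessary. For a chord it is automatic. Indeed, if $x\notin A\cup L$, then $r_{B,C}(x)\geq\min(|L|,|B\cap L|+|C\cap L|)$, so $\sigma_1(x)\le-3$, and similarly in the other copies.

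In type (I), take the form in which the three signs are $-1$; up to translation it is again of type (I). If one of $a,b,c$ equals $\rho+1$, then another form has $\tau=1$ and (a) holds. Otherwise $r_{B,C}(-\rho-1)\geq\rho+2$, so the only tight points outside $A$ are its two neighbours. Hence $x\in\{-\rho,a-\rho+1\}$, and likewise $y\in\{-1,b\}$ and $z\in\{-1,c\}$. Up to sign, $x+y+z$ is then congruent to $\rho+2$, $a-\rho-1$, $b-\rho-1$ or $c-\rho-1$. All of these lie in $[1,g-1]$, a contradiction.
\end{proof}

\begin{thm}\label{structure}
A triple in a finite abelian group is critical if and only if it is standard. Thus the critical triples are exactly those obtained from the types {\rm(I)} and {\rm(II)} by repeatedly applying equivalences and forming beats or chords over nonzero subgroups.
\end{thm}
\begin{proof}
By Lemma \ref{easy}, it remains to show that a critical triple $T$ is standard. We use induction on $|G|$ and then on $m(T)$. If $G=0$ or $m(T)=1$, then $T$ is equivalent to type (II). By Theorem \ref{kemperman}, we may assume that every form has $\tau\geq3$. By Lemma \ref{prepare} we may assume \eqref{prepared}, so both colours occur. Take $H$, $P$, $W$ and $R$ from Proposition \ref{local}. By induction, the image of $P$ in $G/H$ is standard.

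We will use the following observation. Let $R'\supseteq R$ be a coset of a subgroup $0\neq L\neq G$ such that $C_0\setminus R'$ is $L$-periodic, and suppose that
\begin{equation}\label{lift}
N(U_0,I_0,C_0\setminus R')=0\quad\text{or}\quad N(U_0^c,I_0^c,C_0\setminus R')=0.
\end{equation}
Then $T$ is standard. Indeed, in the first case a solution $(x,y,z)\in A\times B\times(C\setminus R')$ would have $x,y\in W$, against Proposition \ref{local}(b). So Lemma \ref{weak} applies to $T$. In the second case it applies to $(A^c,B^c,C)$ in the same way.

Suppose that $H=0$. If $P$ is equivalent to type (I), then Lemma \ref{arc} applies. If it is equivalent to type (II), then one of $U,I,U^c,I^c$ is a singleton, and both forms containing it have $\tau=1$. One of these forms is $(U,I,C)$ or $(U^c,I^c,C)$, which has the same $\tau$ as a form of $T$. This was excluded.

Suppose that $H\neq0$, and apply Lemma \ref{hinge} to the hinge $(S,S',R)$. In case (a), the form with $N=0$ is not $(U_0^c,I_0,C_0^c)$, where all three signs are $-1$. Nor is it $(U_0,I_0^c,C_0^c)$, where $\tau=|W|+|C_0^c|\geq2h$. So \eqref{lift} holds with $R'=R$.

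In all remaining situations, up to permutation and translation, a form of $P$ is a beat or a chord over a subgroup $H\subsetneq L\neq G$. Moreover, the coset $R'$ that carries the core in the third copy contains $R$.

CASE 1: this form is a beat. If the set lying in one coset is $C_0$ or $C_0^c$, then $C$ or $C^c$ lies in $R'$, and Lemma \ref{beat} applies. Otherwise, one of the two forms that are beats has third set $C_0$, and \eqref{lift} holds.

CASE 2: this form is a chord. If its third set is $C_0$, then \eqref{lift} holds. It is not $(U_0,I_0^c,C_0^c)$, since two sets of a chord with critical core have total size less than $|G|$, whereas $U_0\cup I_0^c=G$. It remains to exclude $(U_0^c,I_0,C_0^c)$.

Identify $G/L$ with $\Z_t$. Translating $A$ and $B$ by the same element, we may assume that $I_0$, $U_0^c$ and $C_0^c$ meet exactly the cosets $[0,\beta]$, $[e,e+\alpha]$ and $[-e,-e+\gamma]$, with the cores in the first coset of each arc. Since $I_0\cap U_0^c=\emptyset$, we may take $\beta<e<t-\alpha$. So $W$ meets exactly the cosets in the two blocks
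\[
J_1=[\beta+1,e],\qquad J_2=[e+\alpha+1,t].
\]
Each of these cosets contains a coloured element, and $-(C\setminus R')$ consists of the cosets $[e+1,e+\alpha+\beta]$. By Proposition \ref{local}(b), elements of $W$ in the cosets $i$ and $j$ have the same colour whenever $i+j$ lies in this range modulo $t$. The sums $e+\beta$ and $e+\beta+1$ link the cosets of $J_1$ in a path ending with a loop. The sums $t+e+\alpha$ and $t+e+\alpha+1$ do the same for $J_2$. So each block has a single colour. Thus there is no mixed coset, which forces $H=0$, and the two blocks have different colours.

Now consider the form of the core obtained by complementing its first two sets. It is critical in $L\neq0$, so a point outside its third set has $r>0$. This gives a solution $(x,y,z)$ with $x\in U$ in the coset $e$, $y\in I^c$ in the coset $0$, and $z\in C$. Then $x,y\in W$ have different colours, against Proposition \ref{local}(b).
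\end{proof}

\section{Anticoncentration for three summands}

In this section $|G|=k$. For $l\geq0$, let $\Sigma_l$ be the tetrahedron with vertices $(0,0,0)$, $(l,l,0)$, $(l,0,l)$ and $(0,l,l)$. The vector $\mathbf{s}(T)$ lies in $\Sigma_k$ exactly when every form of $T$ has $\tau\geq0$.

\begin{defn}
The \emph{cells} for $k$ are defined recursively. The tetrahedron $\Sigma_k$ is a cell of \emph{scale} $k$. If $\mathbf{x}+\Sigma_{tl}$ is a cell, where $t\geq2$ and $l\ge1$ are integers, and $\mathbf{q}$ is an integer point on the boundary of $\Sigma_{t-1}$, then $\mathbf{x}+l\mathbf{q}+\Sigma_l$ is a cell of scale $l$.
\end{defn}

Changes of form act on $\mathbf{s}(T)$ as half-turns of $\Sigma_k$. These permute its faces transitively and preserve the family of cells.

\begin{defn}\label{Dk}
Let $\mathbf{a}\in\Z^3\cap[0,k]^3$. A pair $(h,\mathbf{p})$ is \emph{admissible} if
\[
h\mid k,\qquad \mathbf{p}\in h\Z^3\cap[0,k]^3,\qquad (p_1+p_2+p_3)/h\text{ is odd},\qquad u+v+w\le h,
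\]
where $u\le v\le w$ are the three numbers $|a_i-p_i|$. It is \emph{exceptional} if $u>0$ and the triangle with vertices $\mathbf{p}+h\sgn(a_i-p_i)\mathbf{e}_i$, for $i=1,2,3$, lies in a face of a cell whose scale is a multiple of $h$. Its \emph{value} is
\[
\begin{cases}(h-u-v-w)^2&\text{if it is exceptional},\\ (h-u-v-w)^2-4uv&\text{otherwise}.\end{cases}
\]
We denote by $D_k(\mathbf{a})$ the largest value of an admissible pair. Taking $h=1$ shows that $D_k(\mathbf{a})\geq0$.
\end{defn}

\begin{prop}\label{construction}
In $\Z_k$ there is a triple $T$ with $\mathbf{s}(T)=\mathbf{a}$ and $\Delta(T)\geq D_k(\mathbf{a})$.
\end{prop}
\begin{proof}
Fix an admissible pair $(h,\mathbf{p})$.

CASE 1: the pair is not exceptional. Let $g=k/h$. Consider three arcs $[x_i,y_i]$ of $\Z_g$, possibly empty, with $\phi:=\frac12(\sum_i(x_i+y_i)-g)\in[-1,1]$. The only multiples of $g$ that can occur as integer sums are $0$ and $g$, so
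\begin{equation}\label{arcs}
N\le\binom{(\tau+1)/2-\phi}{2}+\binom{(\tau+1)/2+\phi}{2}=\frac{\tau^2-1}{4}+\phi^2.
\end{equation}
Start with arcs of sizes $(k-p_i)/h$ and $\phi=0$, which the parity condition allows. Lengthening or shortening an arc by one changes $\phi$ by $\pm\frac12$, according to the end that is used. For each $i$ with $a_i\neq p_i$, choose such a change in the direction of $k-a_i$. Let it raise $\phi$ for the indices of $u$ and $v$, and lower $\phi$ for the index of $w$.

Lift the arcs to $\Z_k$, and flip independent uniformly random subsets of sizes $u,v,w$ in the chosen cosets. The expectation of $N$ is the same as if the whole cosets were flipped independently with probabilities $u/h$, $v/h$, $w/h$. Put $\omega=u(h-u)+v(h-v)+w(h-w)$. By \eqref{arcs},
\[
4\,\mathbb{E}[N(T)]\le(\tau(T)^2+\omega)-h^2+((u+v-w)^2+\omega).
\]
This is the inequality $\mathbb{E}[\Delta(T)]\geq(h-u-v-w)^2-4uv$.

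CASE 2: the pair is exceptional. Let $\mathbf{x}+\Sigma_l$ be any cell. Every triple $T'$ of $\Z_l$ gives a triple of $\Z_k$ with the same $\Delta$ and with $\mathbf{s}=\mathbf{x}+\mathbf{s}(T')$. It suffices to check this for one step of the recursion, and after a half-turn we may assume $q_1+q_2+q_3=2(t-1)$. Then we take the framed triple with core $T'$ and full cosets $[1,t-1-q_i]$.

We may therefore assume that the triangle lies in the face $a_1+a_2+a_3=2k$ of $\Sigma_k$. The differences $a_i-p_i$ then have a common sign $\eps$, and any $T$ with $\mathbf{s}(T)=\mathbf{a}$ has $\tau=\eps(h-u-v-w)$. So it is enough to achieve $N(T)=0$. Three arcs of $\Z_g$ of total size at most $g+1$ can be placed so that they have no solution. If $\eps=-1$, we use this in $\Z_k$. If $\eps=1$, we use it in $\Z_{k/h}$ with sizes $(k-p_i)/h$, and take subsets of the preimages.
\end{proof}

For the upper bound, let $P$ be $H$-critical in $G$. Three cosets of $H$, one in each copy, are \emph{compatible} if they are tight and no two of them clash. Their \emph{triangle} has as vertices the three vectors $\mathbf{s}$ obtained by flipping one of the cosets.

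\begin{lem}\label{flat}
Let $P$ be $H$-critical, and let $F$ be a flat union of at least three cosets of $H$. Then there are $H'\supsetneq H$ and an $H'$-critical triple $P'=P^{F'}$, where $F'\supseteq F$, $|F'|=h'+h$, and $F'$ is flat for both $P$ and $P'$.
\end{lem}
\begin{proof}
Let $d=|F|$. By Lemma \ref{costlem} and \eqref{flip}, the triple $T=P^F$ has $\Delta=(d-h)^2$, and $\eps\sigma=d-h$ on $F$. Theorem \ref{approx} gives $P'$ with $h'-\dist(T,P')\geq d-h>h$. By \eqref{signs}, the first inequality is an equality, $P'$ agrees with $T$ on $F$, and $P'$ is $H$-periodic. Hence $\dist(P,P')=h'+h$, and Lemma \ref{costlem} shows that both costs vanish.
\end{proof}

\begin{lem}\label{cells}
The triangle of three compatible cosets lies in a face of a cell whose scale is a multiple of $h$.
\end{lem}
\begin{proof}
Suppose first that the cosets have sum zero. Passing to $G/H$ and rescaling, we may assume $H=0$, so that they form a hinge. We show by induction on $k$ that the triangle is a face of a cell of scale $1$. This is clear for $k=1$. For $k>1$, Lemma \ref{hinge} shows that, up to equivalence, $P$ is framed over some $L\neq G$ with the hinge in a critical core; in case (a) we take $L=0$. Then $\mathbf{s}(P)$ is the vector of the core plus $|L|\mathbf{q}$, where $0\le q_i\le t-1$, $\sum_iq_i=2(t-1)$ and $t=[G:L]$. So the claim follows from the claim for the core.

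In general we use induction on $k/h$. If the sum is not zero, the union $F$ of the cosets is flat, and we take $P'$ and $F'$ from Lemma \ref{flat}. The three cosets of $H'$ meeting $F$ are compatible for $P'$. Flipping one coset of $F$ in $P$ amounts to flipping $h'$ points of $F'$ in $P'$, and $F'$ has constant sign in each copy. Hence the triangle for $P$ lies in the triangle for $P'$.
\end{proof}

\begin{lem}\label{penalty}
Let $P$ be $H$-critical, and let $F$ be a set of at most $h$ points. Let $X,Y,Z\subseteq F$ be nonempty subsets of the three copies, each of constant sign. If $P$ has no three compatible cosets with these signs, then
\[
\cost(F)\geq\min(|X||Y|,\ |Y||Z|,\ |X||Z|).
\]
\end{lem}
\begin{proof}
Call two points from different sets among $X,Y,Z$ a \emph{good} pair if they are tight and do not clash, and a \emph{bad} pair otherwise. By hypothesis, the good pairs form no triangle.

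Suppose that a graph of bad pairs does not contain all three pairs of any positive line. Then it has at most $\cost(F)$ edges. Indeed, at most $e-n_+$ of its edges clash, while each point that is not tight has degree less than $h$ and costs at least $h$.

If the three signs have product $-1$, this applies to the graph of all bad pairs. Every element of $X\times Y\times Z$ contains a bad pair, and the bound follows. So, after changing the form, we may assume that all three signs are $+1$.

We claim that, between any two copies, the good pairs form a matching of cosets. Otherwise there is a flat union of three cosets of sign $+1$, say one in the first copy and two in the second. Take $P'$ and $F'$ from Lemma \ref{flat}. The set $F'$ meets the third copy, since the third sets of $P$ and $P'$ have different stabilizers. By hypothesis its sign there is $-1$, so in $P'$ the signs of $F'$ are $(-,-,+)$. A line in $F'+H'$ would be positive and would produce a clash. So $F'+H'$ is flat for $P'$. Applying Lemma \ref{flat} again, we find an $H''$-critical triple $P''$ with
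\[
0<\dist(P,P'')=(h''+h')-(h'+h)<h''.
\]
But then \eqref{signs} gives $P=P''$, a contradiction.

Now consider the proportions of good pairs in $X\times Y$, $Y\times Z$ and $X\times Z$. If two of them are at most $\frac12$, the corresponding bad pairs form a triangle-free graph with enough edges. So assume that the first two exceed $\frac12$. By the claim, there are subsets $X_1,Y_1,Z_1$, each the intersection with a single coset, of relative sizes $\xi,\theta,\zeta>\frac12$. The pairs in $X_1\times Y_1$ are good, since otherwise the proportion would be at most $\theta(1-\xi)+(1-\theta)\xi<\frac12$. The same holds for $Y_1\times Z_1$. Therefore
\[
X_1\times Z_1,\qquad (X\setminus X_1)\times Y_1,\qquad Y_1\times(Z\setminus Z_1),\qquad X_1\times(Y\setminus Y_1)
\]
form a triangle-free graph of bad pairs. The sum of its three densities is
\[
\xi\zeta+\theta(2-\xi-\zeta)+\xi(1-\theta).
\]
This is affine in $\theta$. It equals $1+\zeta(\xi-\frac12)$ at $\theta=\frac12$ and $1+(1-\xi)(1-\zeta)$ at $\theta=1$. So it is at least $1$, and the bound follows.
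\end{proof}

We can now prove the exact bound.

\begin{thm}\label{main}
Let $G$ be an abelian group of order $k$, and let $\mathbf{a}=(a_1,a_2,a_3)$ have integer entries in $[1,k]$. Let $Y_1,Y_2,Y_3$ be independent random variables in $G$ with $\max_y\mathbb{P}[Y_i=y]\le1/a_i$. Then
\[
\max_{x\in G}\mathbb{P}[Y_1+Y_2+Y_3=x]\le\frac{Q(\mathbf{a})+D_k(\mathbf{a})}{4a_1a_2a_3}.
\]
If $G=\Z_k$, equality holds for the uniform distributions on suitable sets of sizes $a_1,a_2,a_3$.
\end{thm}
\begin{proof}
A distribution bounded by $1/a_i$ is a convex combination of uniform distributions on sets of size $a_i$, and we may translate so that $x=0$. By \eqref{maxform} and Proposition \ref{construction}, it suffices to prove that $\Delta(T)\le D_k(\mathbf{a})$ whenever $\mathbf{s}(T)=\mathbf{a}$ and $\Delta(T)>0$.

By Theorem \ref{approx}, we have $T=P^F$ with $P$ an $H$-critical triple and $|F|<h$. The pair $(h,\mathbf{s}(P))$ is admissible, and $u+v+w\le|F|$. By Lemma \ref{costlem},
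\[
\Delta(T)\le(h-u-v-w)^2-4\cost(F).
\]
This suffices if $u=0$ or the pair is exceptional. Otherwise, choose in the $i$-th copy $|a_i-p_i|$ points of $F$ of sign $\sgn(a_i-p_i)$. By Lemma \ref{cells}, there are no three compatible cosets with these signs. So Lemma \ref{penalty} gives $\cost(F)\geq uv$.
\end{proof}

When the three bounds are equal, the exceptional pairs have an arithmetic description. For $h\mid k$, let $\Theta(k,h)$ be the set of alternating sums $k_0-k_1+k_2-\dots+k_{2s}$, where $s\geq0$,
\[
h\mid k_{2s}\mid\dots\mid k_1\mid k_0\mid k,\qquad k_{2i}/k_{2i+1}\equiv1\pmod3\quad\text{for }0\le i<s.
\]

\begin{cor}\label{equal}
Let $1\le n\le k$ be an integer. The largest value of $\mathbb{P}[Y_1+Y_2+Y_3=x]$, over independent variables in $\Z_k$ with distributions bounded by $1/n$, is $(3n^2+D)/(4n^3)$. Here $D$ is the maximum of $0$ and the numbers
\[
\begin{cases}(h-3u)^2&\text{if }\ \frac12\bigl(3j+\sgn(n-jh)\bigr)h\in\Theta(k,h),\\ (h-u)(h-5u)&\text{otherwise},\end{cases}
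\]
taken over all divisors $h$ of $k$ and odd integers $j$ with $u:=|n-jh|<h/3$.
\end{cor}
\begin{proof}
An admissible pair of positive value has $\mathbf{p}=(jh,jh,jh)$ and $u<h/3$. For $u=0$ the two expressions agree, so let $u>0$. The triangle is orthogonal to the diagonal and centred on it. Hence it lies in a face of a cell of scale $l$, with $h\mid l$, exactly when that cell is $(x,x,x)+\Sigma_l$ and $3x+2l=(3j+\sgn(n-jh))h$.

The cells from which such a cell descends also have their base point on the diagonal. So each step of the recursion has either $\mathbf{q}=\mathbf{0}$, or $t\equiv1\pmod 3$ and $q_1=q_2=q_3=2(t-1)/3$. The quantity $(3x+2l)/2$ starts at $k$. It decreases by the change of scale in a step of the first kind, and is unchanged in a step of the second kind. Its possible values are therefore the elements of $\Theta(k,h)$.
\end{proof}

\subsection{Conclusive Remarks}
For $k=21$ and $n=8$ the only relevant divisor is $h=7$. It gives $D=12$, so the $51$ representations mentioned in the Introduction are the maximum.

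Our structure theorem also applies to Pollard's inequality. Given $A,B\subseteq G$ and an integer $t\geq1$, let $C$ be any set between $\{r_{A,B}<t\}$ and $\{r_{A,B}\le t\}$. Then the triple $(A,B,C)$ satisfies
\[
t(|A|+|B|-t)-\sum_{z\in G}\min(t,r_{A,B}(z))=\frac{\Delta-(\tau-2t)^2}{4}.
\]
So Theorems \ref{approx} and \ref{structure} describe every pair for which the left-hand side is positive, without the margins required in \cite{G,GW}. They also apply when it is zero and some element has exactly $t$ representations, since $C$ can then be chosen with $\tau\neq2t$.

We have not classified the triples with $\Delta=0$. Moreover, for non-cyclic groups and for identically distributed variables, Theorem \ref{main} gives an upper bound that we do not claim is always attained. It would be interesting to find the exact value in these cases, and for four or more summands.

\end{document}
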